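\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\res}{res}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\G}{\mathcal G}
\newcommand{\Pol}{\mathcal P}
\newcommand{\bt}{\mathbf t}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{The minimal size of a Riemann--Hilbert problem\\ for generic tilted Toeplitz minors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
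Petrov conjectured that a tilted Toeplitz minor with rational tilts, whose symbol has a rational logarithmic derivative, is an isomonodromic tau function up to an explicit factor. We exhibit such an isomonodromic system. For polynomial tilts of degrees at most $d_\xi$ and $d_\theta$, its matrix size is at most $\kappa=d_\xi+d_\theta+2$.

Our main result is a matching lower bound. Multiply a symbol with nonrational negative Wiener--Hopf factor by $\exp(\sum_{r\le M}t_rz^r)$. Let $M$ and the order of the minor be at least $30\kappa^3$, and let the tilts be generic. Consider linear systems in which the times enter through $\exp(E\sum t_rz^r)$, with an arbitrary constant matrix $E$. No such system of size less than $\kappa$ has the minor as its tau function, even up to the exponential of an affine function. The proof turns a system of size $p$ into an isometric map into $\mathfrak{sl}_p$ and applies the Gauss equation.

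For symmetric finite Laurent symbols and generic tilts of degree $d$, again with enough times and large order, we prove the weaker lower bound $d+1$.
\end{abstract}

\section{Introduction}

We describe the problem in Section~\ref{sub:background} and the class of linear systems under consideration in Section~\ref{sub:real}. Section~\ref{sub:results} lists the results, and Section~\ref{sub:related} compares them with earlier work.

\subsection{Background}\label{sub:background}

Let $\varphi=\varphi_-\,G(\varphi)\,\varphi_+$ be the Wiener--Hopf factorization of a symbol on the unit circle $\T$. Given functions $\xi_j$ analytic inside $\T$ and $\theta_i$ analytic outside, Petrov \cite{Petrov} considers the \emph{tilted Toeplitz minor}
\[
D_N^{\xi,\theta}(\varphi)=\det\bigl[(\theta_i\xi_j\varphi)_{i-j}\bigr]_{i,j=1}^N ,
\]
where $(\cdot)_k$ is the $k$-th Fourier coefficient. His extension of the Borodin--Okounkov--Geronimo--Case identity reads $D_N^{\xi,\theta}=G(\varphi)^N Z\,\mathcal T$. Here $Z$ is the strong Szeg\H o constant, and $\mathcal T$ is a Gram determinant times a Fredholm determinant. Suppose that the tilts are polynomials with
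\begin{equation}\label{eq:degrees}
\deg_z\xi_j\le d_\xi,\qquad \deg_{z^{-1}}\theta_i\le d_\theta .
\end{equation}
Then, under invertibility assumptions, the Fredholm kernel differs from the untilted one by an operator of rank at most $d_\xi+d_\theta$ \cite[Proposition~4.7]{Petrov}.

When $\varphi'/\varphi$ is rational, the untilted determinant $D_N(\varphi)$ is, up to an elementary factor, the tau function of a $2\times2$ isomonodromic system; see \cite{Bertola}. This is the source of its Painlev\'e equations. Conjecture~5.12 of \cite{Petrov} predicts that for rational tilts $\mathcal T$ also comes from a finite-dimensional Riemann--Hilbert problem and is an isomonodromic tau function up to explicit factors.

We ask how small this problem can be. A finite rank correction need not increase the size. For example, if all $\xi_j$ equal $\xi$ and all $\theta_i$ equal $\theta$, the minor is $D_N(\xi\theta\varphi)$, and size two suffices for any degrees. We show that generic tilts behave differently.

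\subsection{Realizations}\label{sub:real}

For a lower bound, we retain only the part of a linear system that computes its tau function. Let $\bt=(t_1,\dots,t_M)$ and $\partial_r=\partial/\partial t_r$. A prime denotes $\partial/\partial z$.

\begin{definition}\label{def:real}
A \emph{realization of size $p$} of a function $F(\bt)$ consists of a constant $p\times p$ matrix $E$ and a formal series $\G=I+\sum_{k\ge1}\G_k(\bt)z^{-k}$. The coefficients are holomorphic on some nonempty open set where $F$ is holomorphic and nonzero. For $1\le r\le M$ we require that
\begin{gather}
\partial_r\G\,\G^{-1}+z^r\G E\G^{-1}\quad\text{is a polynomial in $z$},\label{eq:lax}\\
\partial_r\log F=[z^{-1}]\,z^r\tr(\G^{-1}\G'E)+\mathrm{const}.\label{eq:tau}
\end{gather}
\end{definition}

Take any isomonodromic family whose formal exponent at infinity is $E\sum t_rz^r$ plus terms independent of $\bt$, and freeze its other times. Then \eqref{eq:lax} is its deformation equation, and \eqref{eq:tau} is the Jimbo--Miwa--Ueno definition of its tau function \cite{JMU}. The number and type of the other singularities are unrestricted, as are the monodromy data. No differential equation in $z$ is required, so Riemann--Hilbert problems on compact contours whose jumps are conjugated by $\exp(E\sum t_rz^r)$ are covered too.

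The constants in \eqref{eq:tau} allow $F$ to be multiplied by the exponential of an affine function. For the family
\begin{equation}\label{eq:family}
\varphi_{\bt}(z)=\varphi(z)\exp\Bigl(\sum_{r=1}^M t_rz^r\Bigr),
\end{equation}
the factor $G^NZ$ has this form. Thus $D_N^{\xi,\theta}(\varphi_\bt)$ and $\mathcal T$ have the same realizations.

\subsection{Main results}\label{sub:results}

\paragraph{Standing assumptions.}
Symbols are nonvanishing, have winding number zero, and are H\"older continuous with exponent above $\frac12$. Tilts are rational, have no poles on $\T$, and do not depend on the times. A property holds for \emph{generic} tilts of degrees \eqref{eq:degrees} if it holds on a nonempty Zariski open set of their coefficients.

\paragraph{(1) An isomonodromic system (Theorem~\ref{thm:iso}).}
If $\varphi'/\varphi$ is rational, then wherever the tilted minor is nonzero it equals an isomonodromic tau function times an elementary factor. As in \cite{Bertola}, the system may have repeated local exponents. Under \eqref{eq:degrees}, its size is at most $d_\xi+d_\theta+2$ for every $N$.

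This supplies the Riemann--Hilbert problem and the identification of $\mathcal T$ predicted in \cite[Conjecture~5.12]{Petrov}. Our dependent variables are the coefficients of the system, in place of the resolvent entries proposed there.

\paragraph{(2) Optimality of the size (Theorem~\ref{thm:main}).}
Let $\varphi_-$ be nonrational, and let $M,N\ge30(d_\xi+d_\theta+2)^3$. For generic tilts of degrees \eqref{eq:degrees}, the least size of a realization of $D_N^{\xi,\theta}(\varphi_\bt)$ is exactly
\[
d_\xi+d_\theta+2 .
\]
The excess over the classical size two is therefore the number that appears in Petrov's rank bound. The theorem applies to $\varphi=e^{z+1/z}$, for which all the symbols \eqref{eq:family} belong to the class in the conjecture. Already for $d_\xi=1$ and $d_\theta=0$, it excludes every $2\times2$ realization, however many apparent singularities are added.

\paragraph{(3) Symmetric symbols (Theorem~\ref{thm:sym}).}
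For the family $\exp\sum_{r\le M}t_r(z^r+z^{-r})$ of \cite[Section~5]{Petrov}, the times act at both $0$ and $\infty$. Let $d_\xi=d_\theta=d$, $M\ge15d^2$, and $N\ge46d^3$. For generic tilts, every two-point realization has size at least $d+1$. The bound persists if the minor is multiplied by a meromorphic function that is independent of the tilts, and regular and nonzero at $\bt=0$.

\medskip
Result (3) is within a factor of two of the upper bound $2d+2$, and we do not close this gap. Both lower bounds need many times, and both concern systems whose spectral variable is the variable $z$ of the symbol.

\subsection{Related work}\label{sub:related}

\paragraph{(i) Moment determinants.}
Bertola \cite{Bertola} identified Hankel, shifted Toeplitz, and multiple-weight moment determinants with isomonodromic tau functions. Daems--Kuijlaars \cite{DK} found the Riemann--Hilbert problem and the Christoffel--Darboux formula for multiple orthogonal polynomials of mixed type. Adler--van Moerbeke--Vanhaecke \cite{AvMV} related the corresponding determinants to the multicomponent KP hierarchy.

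Result (1) is an application of these ideas: a change of basis makes the tilted minor a determinant of mixed type. The new content of this paper lies in (2) and (3). There are also formulas that reduce multiple orthogonal polynomials to ordinary ones, most recently in \cite{GKM}. They do not conflict with (2), since a function can be expressed through the solution of a $2\times2$ problem without being its tau function.

\paragraph{(ii) Constrained KP hierarchies.}
The closest minimality result we know is that of Helminck--van de Leur \cite[Theorem~4.1]{HvdL}. They show that a Segal--Wilson plane $W$ solves the $m$-vector constrained KP hierarchy exactly when multiplication by $z$ maps a subspace of codimension $m$ in $W$ into $W$. This corresponds to a matrix $E$ of rank one and to infinitely many times. In Definition~\ref{def:real} the matrix $E$ is arbitrary and the number of times is finite. Higher rank cannot be left out, since our own system has $\rank E=d_\xi+1$ and $\rank(I-E)=d_\theta+1$ in the setting of~(2).

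\paragraph{(iii) Hessians and submanifolds.}
The expression for the Hessian of $\log\tau$ through $\G E\G^{-1}$ is standard; see, e.g., \cite{BE}. The map $\bt\mapsto\G_1$ is a version of Sym's soliton surfaces \cite{Sym}. Bounding a codimension by the rank of a curvature two-form goes back to Allendoerfer's type number \cite{All}, and we adapt this to a degenerate metric. Mignon--Ressayre \cite{MR} used the rank of a Hessian to bound the size of determinantal representations. We are not aware of an earlier application of these arguments to the size of a Riemann--Hilbert problem.

\section{Abstract lower bound}\label{sec:abstract}

Fix a realization of $F$ of size $p$, with $M\ge3$. Put
\[
L=\G E\G^{-1}=\sum_{k\ge0}L_kz^{-k},\qquad v_r=L_{r+1}\in\mathfrak{sl}_p\qquad(0\le r\le M-2).
\]
Let $\partial_0$ act as $[E,\cdot\,]$ on matrices and as zero on scalars. It is the derivative in an extra time $t_0$, which acts by conjugation with $e^{t_0E}$.

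\begin{lemma}\label{lem:intrinsic}
For $0\le a,r,s\le M-2$, the functions
\begin{equation}\label{eq:intrinsic}
\tr(v_rv_s),\qquad \tr(\partial_av_r\,v_s),\qquad
\tr(\partial_0v_r\,\partial_1v_s-\partial_1v_r\,\partial_0v_s)
\end{equation}
depend only on $F$, and not on the realization.
\end{lemma}

\begin{proof}
Let $(\cdot)_+$ denote the polynomial part of a series and $(\cdot)_-$ the remainder. By \eqref{eq:lax}, we have $\partial_s\G\,\G^{-1}=-(z^sL)_-$. Hence $\partial_sL=[(z^sL)_+,L]$, which also holds for $s=0$. Since $[L,L]=0$, this gives
\begin{equation}\label{eq:closed}
\partial_sv_r=\sum_{j=0}^s[L_j,L_{r+s+1-j}]=\partial_rv_s .
\end{equation}
Differentiate \eqref{eq:tau}, using $\partial_s(\G^{-1}\G')=\G^{-1}(\partial_s\G\,\G^{-1})'\G$. The result is
\begin{equation}\label{eq:hessian}
H_{r,s}\coloneqq\partial_r\partial_s\log F=\sum_{j=1}^r j\tr(L_{r-j}L_{s+j}).
\end{equation}
Both sides vanish if $r=0$. They also vanish if $s=0$, because the sum is then $\frac r2[z^{-r}]\tr L^2$ and $\tr L^2$ is constant. Taking a second difference, we find
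\[
g_{rs}\coloneqq\tr(v_rv_s)=H_{r+2,s}-2H_{r+1,s+1}+H_{r,s+2}.
\]
Next, \eqref{eq:closed} gives $2\tr(\partial_av_r\,v_s)=\partial_ag_{rs}+\partial_rg_{as}-\partial_sg_{ar}$. Finally, the third function in \eqref{eq:intrinsic} equals $\partial_1\tr(\partial_0v_r\,v_s)-\partial_0\tr(\partial_1v_r\,v_s)$.
\end{proof}

We have $v_r=-\partial_r\G_1$, so $g$ is the metric induced by $\G_1$ from the trace form. The last two steps of the proof are the Christoffel formula and the Gauss equation.

Now suppose that $F$ has a realization of size $\kappa$. At a point $\bt$, let $\mathcal K$ be the space of pairs $(C_1,C_2)\in\mathfrak{sl}_\kappa^2$ such that
\begin{equation}\label{eq:K}
\tr(C_1v_r)=\tr(C_2v_r)=\tr(C_1\partial_1v_r-C_2\partial_0v_r)=0,\qquad 0\le r\le M-2.
\end{equation}

\begin{proposition}\label{prop:abstract}
Let $\mathfrak r\subset\spn(v_r)$ be a subspace in which no nonzero element is trace-orthogonal to all the $\partial_0v_r$. If $F$ has another realization near $\bt$, of size $p$, then
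\[
p^2\ge\kappa^2-\dim\mathcal K+\dim(\mathcal K\cap\mathfrak r^2).
\]
\end{proposition}

\begin{proof}
Equip $\mathfrak{sl}_\kappa^2$ and $\mathfrak{sl}_p^2$ with the symplectic form $((A_1,A_2),(B_1,B_2))\mapsto\tr(A_1B_2-A_2B_1)$. Let $\iota\colon(\C^{M-1})^3\to\mathfrak{sl}_\kappa^2$ send the standard basis to the vectors
\[
(v_r,0),\qquad(0,v_r),\qquad(\partial_0v_r,\partial_1v_r).
\]
Define $\tilde\iota$ in the same way from the second realization. By Lemma~\ref{lem:intrinsic}, the two maps pull the symplectic forms back to the same form $\Omega$. The orthogonal complement of the range of $\iota$ is $\mathcal K$, so
\[
\rank\Omega\ge2(\kappa^2-1)-2\dim\mathcal K .
\]

Choose $\mathcal R\subset(\C^{M-1})^2\oplus0$ that $\iota$ maps isomorphically onto $\mathcal K\cap\mathfrak r^2$. Then $\mathcal R\subset\ker\Omega$. Suppose that $\rho\in\mathcal R$ and $\tilde\iota\rho=0$. By Lemma~\ref{lem:intrinsic}, both components of $\iota\rho$ are orthogonal to all the $\partial_0v_r$. Hence $\iota\rho=0$ and $\rho=0$.

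Thus the range $S$ of $\tilde\iota$ satisfies $\dim(S\cap S^\perp)\ge\dim\mathcal R$. Therefore
\[
2(p^2-1)=\dim S+\dim S^\perp\ge\rank\Omega+2\dim(S\cap S^\perp)\ge\rank\Omega+2\dim\mathcal R ,
\]
and the two inequalities give the claim.
\end{proof}

\section{A Riemann--Hilbert problem for tilted minors}\label{sec:RH}

\subsection{Setup}

For a H\"older function $w$ on $\T$, put
\[
\mu(u)=\frac1{2\pi i}\oint_\T u(z)w(z)\,dz,\qquad\langle u,v\rangle=\mu(uv).
\]
We write $\mu_x$ when the variable of integration is $x$. Let $U,V$ be $N$-dimensional spaces of rational functions without poles on $\T$. Let $D$ be the determinant of their pairing in fixed bases. The tilted minor is the case
\begin{equation}\label{eq:UV}
U=\spn(z^{j-1}\xi_j),\qquad V=\spn(z^{1-i}\theta_i),\qquad w=\varphi/z .
\end{equation}

Assume that $D\ne0$. Let $\Pi$ be the projection onto $U$ along $V^\perp$, and $\Pi^*$ the projection onto $V$ along $U^\perp$. There is a unique $K\in U\otimes V$ with $\Pi u(z)=\mu_x(K(z,x)u(x))$. For a variation $\delta w=hw$, the formula for the derivative of a determinant gives
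\begin{equation}\label{eq:var}
\delta\log D=\mu_x\bigl(K(x,x)h(x)\bigr).
\end{equation}

Put $U_+=U+zU$ and $U_-=\{u\in U:zu\in U\}$, and let
\[
\kappa_U=\dim U_+-N=N-\dim U_- .
\]
The map $z-\lambda\colon U_-\to U$ is injective for every $\lambda\in\C$, and so is the inclusion. The Kronecker form of this pencil \cite[Chapter~XII]{Gant} therefore has only blocks of shape $k\times(k-1)$. In other words, $U$ has a basis
\[
z^kf_\alpha,\qquad 1\le\alpha\le\kappa_U,\quad0\le k<k_\alpha,
\]
with all $k_\alpha\ge1$. The ranges $k<k_\alpha\pm1$ give bases of $U_\pm$. Choose a basis $z^lg_\beta$, $0\le l<l_\beta$, of $V$ in the same way. Set
\begin{gather*}
\kappa=\kappa_U+\kappa_V,\qquad E=\diag(I_{\kappa_U},0),\qquad \Lambda=\diag(k_1,\dots,k_{\kappa_U},-l_1,\dots,-l_{\kappa_V}),\\
f=(f_1,\dots,f_{\kappa_U},0,\dots,0)^\top,\qquad g=(0,\dots,0,g_1,\dots,g_{\kappa_V})^\top .
\end{gather*}
Under \eqref{eq:degrees}, the space $U_+$ lies in the span of $N+d_\xi+1$ monomials. Hence $\kappa_U\le d_\xi+1$, and likewise $\kappa_V\le d_\theta+1$.

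\subsection{The realization}

The next lemma is essentially \cite[Theorems~3.1 and~4.3]{DK}, moved to the circle. We prove it in the form needed below.

\begin{lemma}\label{lem:RH}
There is a $\kappa\times\kappa$ matrix $\Phi$, holomorphic and invertible off $\T$, such that
\[
\Phi_{\rm out}=\Phi_{\rm in}(I+wfg^\top)\ \text{ on }\T,\qquad \Phi=(I+O(z^{-1}))z^\Lambda\ \text{ at }\infty .
\]
The vectors $P=\Phi f$ and $Q=(\Phi^{-1})^\top g$ have the following properties.
\begin{enumerate}[\rm(a)]
\item Their entries are bases of $\mathsf P=U_+\cap V_-^\perp$ and $\mathsf Q=V_+\cap U_-^\perp$, respectively. The class of $P$ modulo $U$ and its pairing with $V$ do not depend on $w$. The same holds for $Q$, with $U$ and $V$ exchanged.
\item We have $(x-z)K(z,x)=Q(x)^\top P(z)$.
\item We have
\[
\Phi E\Phi^{-1}=E-\mu_x\Bigl(\frac{P(x)Q(x)^\top}{z-x}\Bigr),\qquad
\tr(\Phi^{-1}\Phi'E)=\mu_x\Bigl(\frac{K(x,x)}{z-x}\Bigr).
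\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u\in\mathsf P$ as $\sum a_\alpha f_\alpha$ with $\deg a_\alpha\le k_\alpha$. Attach to $u$ the row with entries $a_\alpha(z)$, followed by
\[
\mu_x\Bigl(\frac{u(x)g_\beta(x)}{z-x}\Bigr)=\langle u,z^{l_\beta-1}g_\beta\rangle z^{-l_\beta}+O(z^{-l_\beta-1}).
\]
The coefficients of $z^{k_\alpha}$ and $z^{-l_\beta}$ in this row record the class of $u$ modulo $U$ and its pairing with $V$. They define a map $\mathsf P\to\C^\kappa$ with kernel $U\cap V^\perp=0$. Since $\dim\mathsf P\ge\kappa$, the map is bijective.

Let $\Phi$ consist of the rows attached to the preimages of the standard basis. It has the stated jump and asymptotics, and $\det\Phi=1$ by Liouville's theorem. This also proves (a) for $P$.

The jump of $\Phi^{-1}$, outside minus inside, is $-wfQ^\top$, and $\Phi^{-1}=z^{-\Lambda}(I+O(z^{-1}))$. So the last $\kappa_V$ rows of $\Phi^{-1}$ are polynomials of degrees $l_\beta$, while
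\begin{equation}\label{eq:inverse}
E\Phi^{-1}(z)=-\mu_x\Bigl(\frac{f(x)Q(x)^\top}{z-x}\Bigr).
\end{equation}
The asymptotics now give (a) for $Q$, since $\dim\mathsf Q=\kappa$ by symmetry.

The lower left block of $\Phi^{-1}(x)\Phi(z)$ is polynomial and vanishes at $x=z$. The degree bounds then show that $Q(x)^\top P(z)/(x-z)\in U\otimes V$. For $k<k_\alpha$, the function $f_\alpha(x)(x^k-z^k)/(x-z)$ of $x$ lies in $U_-$. Hence \eqref{eq:inverse} gives
\[
\mu_x\Bigl(\frac{x^kf_\alpha(x)Q(x)^\top}{x-z}\Bigr)P(z)=z^k(\Phi^{-1}P)_\alpha=z^kf_\alpha(z),
\]
which proves (b).

Since $\Phi E$ is a polynomial, the two functions in (c) have jumps $-wPQ^\top$ and
\[
-wQ^\top\Phi'f=-wQ^\top P'=wK(z,z).
\]
Here we used $Q^\top\Phi f'=g^\top f'=0$. Their limits at infinity are $E$ and $0$, so (c) follows from the Plemelj formula.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $w=w_0\exp(\sum_{r\le M}t_rz^r)$. Then $E$ and $\G=\Phi z^{-\Lambda}$ form a realization of $D$ on the set $\{D\ne0\}$. For this realization and $0\le s\le M$,
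\begin{align}
v_r&=-\mu\bigl(z^rPQ^\top\bigr),\label{eq:v}\\
\partial_sv_r&=-\mu\Bigl(z^r\bigl[z^sPQ^\top-\Pi(z^sP)\,Q^\top-P\,\Pi^*(z^sQ)^\top\bigr]\Bigr).\label{eq:dv}
\end{align}
\end{proposition}

\begin{proof}
The jump of $\Psi=\Phi\exp(E\sum t_rz^r)$ does not depend on $\bt$. So $\partial_r\Psi\,\Psi^{-1}$ is entire, which gives \eqref{eq:lax}. Equations \eqref{eq:tau} and \eqref{eq:v} follow from \eqref{eq:var} and Lemma~\ref{lem:RH}(c).

Multiplying $w$ by $e^{t_0}$ conjugates $\Phi$ by $e^{t_0E}$, so $s=0$ can be treated like the other values. By Lemma~\ref{lem:RH}(a), the entries of $\partial_sP$ lie in $U$, and those of $\partial_sP+z^sP$ lie in $V^\perp$. Thus $\partial_sP=-\Pi(z^sP)$. Similarly $\partial_sQ=-\Pi^*(z^sQ)$, and \eqref{eq:dv} follows.
\end{proof}

\subsection{Isomonodromic deformations}

Up to a constant factor, a symbol analytic near $\T$ with rational logarithmic derivative has the form
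\begin{equation}\label{eq:semiclassical}
\varphi(z)=\exp\Bigl(\sum_{r\ge1}t_rz^r\Bigr)\prod_c(z-c)^{\gamma_c}\exp\Bigl(\sum_{r\ge1}\frac{t_{c,r}}{(z-c)^r}\Bigr),
\end{equation}
with finite sums and a finite product. We fix the $\gamma_c$ and let $\delta$ be the differential in $t_r$, $t_{c,r}$, and the distinct points $c$. A point $c$ located at the origin, or at a zero or pole of some $f_\alpha$ or $g_\beta$, is kept fixed.

Consider an isomonodromic family with local solutions $\G_ce^{T_c}$ at its singular points. Here $\G_c$ is an invertible power series, and $T_c$ is diagonal and consists of polar and logarithmic terms. Its tau function is defined by \cite{JMU}, \cite[Section~2]{Bertola}
\begin{equation}\label{eq:JMU}
\delta\log\tau=-\sum_c\res_{z=c}\tr\bigl(\G_c^{-1}\G_c'\,\delta T_c\bigr)\,dz .
\end{equation}

\begin{theorem}\label{thm:iso}
Let $\varphi$ be as in \eqref{eq:semiclassical}, let the tilts be rational, and take $U,V,w$ from \eqref{eq:UV}. Put
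\[
\Delta=\diag(wf_1,\dots,wf_{\kappa_U},1/g_1,\dots,1/g_{\kappa_V}).
\]
Where $D_N^{\xi,\theta}(\varphi)\ne0$, the matrix $\Psi=\Phi\Delta$ solves an isomonodromic family of rational linear systems of size $\kappa_U+\kappa_V$. Its tau function is
\[
\tau=\tau_\Delta\,D_N^{\xi,\theta}(\varphi),
\]
where the elementary factor $\tau_\Delta$ is the tau function of the diagonal system solved by $\Delta$. Under \eqref{eq:degrees}, the size is at most $d_\xi+d_\theta+2$.
\end{theorem}

\begin{proof}
If necessary, replace $\T$ by a nearby circle that avoids the zeros of the $f_\alpha$ and $g_\beta$. The jump of $\Psi$ is constant: its diagonal blocks are identities, and every entry of its upper right block is $1$. The monodromy of $\Delta$ is constant too. Therefore $\Psi'\Psi^{-1}$ and $\delta\Psi\,\Psi^{-1}$ are single-valued and meromorphic on the sphere, hence rational.

At a singular point $c$ of $\Delta$, write $\log\Delta=T_c+R_c$ with $R_c$ holomorphic. Then $\Psi=\G_ce^{T_c}$ with the convergent series $\G_c=\Phi e^{R_c}$. At infinity, we add $\Lambda\log z$ to $T_\infty$ and take $\G_\infty=\Phi z^{-\Lambda}e^{R_\infty}$. So the Stokes matrices are trivial, and the exponents and connection matrices are constant.

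The rational function $h=\delta\log\varphi$ is the sum of its polar parts $h_c$, where $h_\infty$ has no constant term. We have $\delta T_c=h_cE$ and $\res_{z=c}h_c(z)\,dz/(z-x)=-h_c(x)$. The factor $z^{-\Lambda}$ contributes no residue to \eqref{eq:JMU}. Lemma~\ref{lem:RH}(c) now yields
\[
\delta\log\tau=\mu_x\bigl(K(x,x)h(x)\bigr)-\sum_c\res_{z=c}h_c\tr(R_c'E)\,dz .
\]
The first term is $\delta\log D$ by \eqref{eq:var}. The second is \eqref{eq:JMU} for $\Delta$, which is a direct sum of scalar equations. It is a closed one-form with rational coefficients in the parameters, so $\tau_\Delta$ is elementary; compare \cite[Section~2.1]{Bertola}.
\end{proof}

\section{Specialization to generic polynomial tilts}\label{sec:generic}

\begin{theorem}\label{thm:main}
Let $d_\xi,d_\theta\ge0$, $\kappa=d_\xi+d_\theta+2$, and $M,N\ge30\kappa^3$. Let $\varphi$ be a symbol whose factor $\varphi_-$ is not rational, and let $\varphi_\bt$ be given by \eqref{eq:family}. For generic tilts of degrees \eqref{eq:degrees}, the function $\bt\mapsto D_N^{\xi,\theta}(\varphi_\bt)$ has a realization of size $\kappa$ and no realization of smaller size.
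\end{theorem}

We will apply Proposition~\ref{prop:abstract} to the realization of Proposition~\ref{prop:upper}. The rank of the metric alone is not enough, because the $v_r$ span a subspace of codimension at least $d_\xi d_\theta$ in $\mathfrak{sl}_\kappa$ (see Lemma~\ref{lem:normal}). Their derivatives recover enough of the missing directions.

\subsection{Orthogonal polynomial setup}

Let $\Pol_k$ be the space of polynomials of degree less than $k$. Write
\[
d=d_\xi,\qquad d_0=d_\theta,\qquad n=N+d,\qquad n_0=N+d_0 .
\]
In \eqref{eq:UV}, multiply $V$ by $z^{n_0-1}$ and take $w=z^{-n_0}\varphi_\bt$. This leaves $D$ unchanged. Now $U\subset\Pol_n$ and $V\subset\Pol_{n_0}$.

\begin{lemma}\label{lem:dominant}
A generic pair of $N$-dimensional subspaces $U\subset\Pol_n$, $V\subset\Pol_{n_0}$ comes from tilts of degrees \eqref{eq:degrees}.
\end{lemma}

\begin{proof}
A generic $U$ is the kernel of a $d\times n$ matrix with all maximal minors nonzero. For each $j\le N$, it then contains a polynomial $z^{j-1}\xi_j$ with $\deg\xi_j\le d$ and $\xi_j(0)=1$. These $N$ polynomials are independent. The same argument applies to $V$.
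\end{proof}

It thus suffices to treat generic pairs $(U,V)$. Their roles are symmetric, so we assume $d\ge d_0$.

No Hankel determinant $\det[\mu(z^{i+j})]_{0\le i,j<k}$ vanishes identically in $\bt$. Indeed, on the $t_1$-axis it is the Wronskian of the functions $\mu(z^i)$. If it vanished, some polynomial $q\ne0$ would satisfy $\mu(q)=0$ for all $t_1$. Then $q\varphi$ would have no negative Fourier modes, so $q\varphi_-$ would be a polynomial. This contradicts the hypothesis.

We consider only those $\bt$ at which the Hankel determinants of orders up to $n+2$ are nonzero. The monic orthogonal polynomials $\pi_0,\dots,\pi_{n+1}$ then exist and satisfy $\mu(\pi_k^2)\neq0$. In their three-term recurrence, $\pi_{k-1}$ occurs in $z\pi_k$ with a nonzero coefficient. Write $[i,j]=\spn(\pi_i,\dots,\pi_j)$, and put
\begin{gather*}
\mathsf X_0=\Pol_{n_0}\cap V^\perp,\qquad \mathsf X_1=[n_0,n-1],\qquad \mathsf X=\Pol_n\cap V^\perp=\mathsf X_0\oplus\mathsf X_1,\\
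\mathsf Y_0=\Pol_{n_0}\cap U^\perp,\qquad \mathsf Y=\Pol_n\cap U^\perp,\qquad \mathsf B=[n_0-1,n].
\end{gather*}
Let $\mathsf C$ be the span of the products of $[n_0-1,n+1]$ with $[n-1,n+1]$. Three products of basis elements are repeated, so $\dim\mathsf C\le3(d-d_0+2)\le3\kappa$.

The \emph{order} of a polynomial $u$ is the least $r\ge0$ with $\mu(z^ru)\ne0$. For example, $\pi_k\pi_l$ has order $|k-l|$. Call $u$ \emph{null} if $\mu(z^ru)=0$ for $0\le r\le M-2$.

\begin{lemma}\label{lem:generic}
For generic $(U,V)$, the following statements hold on a dense set of $\bt$.
\begin{enumerate}[\rm(a)]
\item We have $D\ne0$.
\item No nonzero subspace $\mathsf W\subset\mathsf Y$ satisfies $z\mathsf W\subset\mathsf W+V$.
\item The sums $\mathsf X_0+z\mathsf X_0+\mathsf B$ and $\mathsf Y+z\mathsf Y+[n-1,n]$ are direct.
\item Let $X_1,\dots,X_{d_0}$ and $Y_1,\dots,Y_d$ be bases of $\mathsf X_0$ and $\mathsf Y$. Suppose that
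\[
\sum_{i,j}q_{ij}X_iY_j+\sum_i\alpha_iX_i+\sum_j\beta_jY_j+\gamma
\]
is null, where $q_{ij}\in\Pol_3$, $\alpha_i,\beta_j\in[n_0-2,n+1]$, and $\gamma\in\mathsf C$. Then all $q_{ij},\alpha_i,\beta_j$ are zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditions (a), (c), and (d) are maximal rank conditions. Given (a), the failure of (b) is a closed condition, because Grassmannians are projective. Together, the four conditions are thus Zariski open in $U$, $V$, and finitely many moments of $\mu$. The moments are entire in $\bt$, so it is enough to work at one value of $\bt$. The space of pairs $(U,V)$ is irreducible, so we may check (a), (b) at one pair and (c), (d) at another.

For $U=V=\Pol_N$, condition (a) holds and $\mathsf Y=[N,n-1]$. If $Y$ has maximal degree in $\mathsf W$, then $zY\notin\mathsf W+V$. This gives (b).

For (c) and (d), note that $\mathsf X_0\subset\Pol_{n_0}$ and $\mathsf Y\subset\Pol_n$ can be prescribed arbitrarily. For an integer $s\ge6\kappa^2$, take
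\[
X_i=\pi_{n-3s-3(\kappa+1)i},\qquad Y_j=\pi_{n-s-3\kappa j}.
\]
Then (c) follows by comparing degrees. For $n_0-2\le k\le n+1$ and $0\le\epsilon\le2$, the products $\pi_kY_j$, $z^\epsilon X_iY_j$, and $\pi_kX_i$ have orders
\[
s+3\kappa j+(k-n),\qquad 2s+3\bigl(\kappa(i-j)+i\bigr)-\epsilon,\qquad 3s+3(\kappa+1)i+(k-n).
\]
Here $-\kappa\le k-n\le1$ and $1\le i,j\le\kappa-2$, so the orders within each group are distinct. The three groups lie at distance less than $3\kappa^2$ from $s$, $2s$, and $3s$, respectively. Hence they are disjoint.

There are fewer than $2\kappa^2$ products, and each order is strictly increasing in $s$. The elements of $\mathsf C$ have at most $3\kappa$ distinct finite orders. So we can choose $s<6\kappa^2+6\kappa^3$ for which no product has the order of an element of $\mathsf C$. Since $3s+3\kappa^2<29\kappa^3$, the indices above are nonnegative and all the orders are at most $M-2$. In a nontrivial combination as in (d), the term of least order cannot cancel. This proves (d).
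\end{proof}

From now on, fix $U,V,\bt$ satisfying (a)--(d). By (a), $\dim\mathsf Y_0=d_0$. The two sums in (c) lie in $\Pol_{n+1}$ and are orthogonal to $V_-$ and $U_-$, respectively. Counting dimensions gives $\kappa_V\ge d_0+1$ and $\kappa_U\ge d+1$, so both are equalities. It follows that $U_+=\Pol_{n+1}$, $V_+=\Pol_{n_0+1}$, and
\begin{equation}\label{eq:PQ}
\mathsf P=\mathsf X_0\oplus z\mathsf X_0\oplus\mathsf B,\qquad
\mathsf Q=\bigl(\mathsf Y\oplus z\mathsf Y\oplus[n-1,n]\bigr)\cap\Pol_{n_0+1}.
\end{equation}
In particular, the realization of Proposition~\ref{prop:upper} has size exactly $d_\xi+d_\theta+2$.

\subsection{The normal space}

Identify a matrix $C\in\mathfrak{gl}_\kappa$ with the polynomial $C(z,x)=Q(x)^\top CP(z)\in\mathsf P\otimes\mathsf Q$. By \eqref{eq:v}, the orthogonal complement of $\spn(v_r)$ in $\mathfrak{gl}_\kappa$ is
\[
\mathfrak n=\{C: C(z,z)\text{ is null}\}.
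\]
It contains $I$ and the subspaces
\[
\mathfrak n_0=(x-z)\,\mathsf X\otimes\mathsf Y_0,\qquad \mathfrak n_1=(x-z)\,\mathsf X_1\otimes\mathsf Y_0 .
\]

\begin{lemma}\label{lem:normal}
We have $I\notin\mathfrak n_0$ and $\dim\mathfrak n/\mathfrak n_0\le2$. The subspace $\mathfrak r=\mathfrak n_1\cap\spn(v_r)$ has codimension at most one in $\mathfrak n_1$.
\end{lemma}

\begin{proof}
By \eqref{eq:PQ}, an element of $\mathfrak n$ has a unique expression
\[
C(z,x)=\sum_j\bigl(u_j(z)+x\tilde u_j(z)\bigr)Y_j(x)+b_1(z)\pi_n(x)+b_2(z)\pi_{n-1}(x)
\]
with $u_j,\tilde u_j,b_1,b_2\in\mathsf P$. Decompose these polynomials according to \eqref{eq:PQ}, set $x=z$, and apply Lemma~\ref{lem:generic}(d).

The terms containing $Y_j$ give $u_j=-z\tilde u_j$. The coefficient of $z^2$ in $q_{ij}$ shows that $\tilde u_j$ has no component in $z\mathsf X_0$. The coefficients of $\pi_{n_0-2}$ and $\pi_{n+1}$ in $\beta_j$ show that it has none along $\pi_{n_0-1}$ or $\pi_n$. So $\tilde u_j\in\mathsf X$. Since $\pi_n$ and $\pi_{n-1}$ are coprime, the vanishing of the $\alpha_i$ gives $b_1,b_2\in\mathsf B$. Thus $C(z,z)=b_1\pi_n+b_2\pi_{n-1}$. This polynomial is null and has degree at most $n+n_0$.

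Impose two linear conditions: $b_1$ has no $\pi_{n_0}$ component, and $b_2$ has no $\pi_n$ component. Suppose that $b_1\ne0$ has degree $k$. Then $b_1\pi_n$ has order $n-k\le M-2$, and $b_2\pi_{n-1}$ must have the same order. Hence $\deg b_2=k-1$. This forces $k\ge n_0$, and then $k>n_0$ by the first condition. But now $C(z,z)$ has degree $n+k>n+n_0$, a contradiction.

So $b_1=0$, and comparing orders gives $b_2=0$. As $\deg_xC\le n_0$, we get $C\in\mathfrak n_0$. This proves $\dim\mathfrak n/\mathfrak n_0\le2$.

Next, extend $X_1,\dots,X_{d_0}$ by a basis of $\mathsf X_1$ to a basis of $\mathsf X$, and let $\tilde Y_i$ be the dual basis of $\mathsf Y$. The first $d_0$ dual vectors are orthogonal to $\mathsf X_1$, so they form a basis of $\mathsf Y_0$. Since $\Pol_n=U\oplus\mathsf X$, we have
\[
K(z,x)=\sum_{k<n}\frac{\pi_k(z)\pi_k(x)}{\mu(\pi_k^2)}-\sum_{i\le d}X_i(z)\tilde Y_i(x).
\]
By Lemma~\ref{lem:RH}(b) and the classical Christoffel--Darboux formula, the identity matrix corresponds to
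\begin{equation}\label{eq:identity}
I(z,x)\in\sum_{i\le d_0}\bigl(zX_i(z)\cdot\tilde Y_i(x)-X_i(z)\cdot x\tilde Y_i(x)\bigr)+\mathsf B\otimes\mathsf Q .
\end{equation}

Regard $\mathsf Q$ as the dual of $\mathsf P$, with the entries of $P$ and $Q$ as dual bases. Then $\mathsf P\otimes\mathsf Q=\operatorname{End}\mathsf P$, and this identification preserves the trace form. By \eqref{eq:identity}, the functionals $\tilde Y_i$ and $-x\tilde Y_i$ are the coordinates along $zX_i$ and $X_i$ in \eqref{eq:PQ}. So they vanish on $\mathsf B$. Every element of $\mathfrak n_0$ therefore annihilates $\mathsf B$, and $I\notin\mathfrak n_0$.

Every element of $\mathfrak n_1\subset\mathfrak n_0$ has range in $\mathsf B$. Hence $\mathfrak n_1$ is trace-orthogonal to $\mathfrak n_0\oplus\C I$, which has codimension at most one in $\mathfrak n$. Since $\spn(v_r)=\mathfrak n^\perp$, the last claim follows.
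\end{proof}

\subsection{Derivatives of the tangent vectors}

Put $A_s=(1-\Pi)z^s$ and $A_s^*=(1-\Pi^*)z^s$. On $\mathsf X\otimes\mathsf Y$, define
\[
\nabla_s=A_s\otimes1-1\otimes A_s^* .
\]
Then $\nabla_0=0$, and for $s=1,2$,
\begin{equation}\label{eq:range}
\nabla_s(\mathsf X\otimes\mathsf Y)\subset\bigl(\mathsf X_0\oplus[n_0,n+s-1]\bigr)\otimes\bigl(\mathsf Y\oplus[n,n+s-1]\bigr).
\end{equation}
Insert $C=(x-z)X(z)Y(x)\in\mathfrak n_0$ into \eqref{eq:dv}. The bracket becomes
\[
(A_sX)\,zY+X\,A^*_{s+1}Y-(A_{s+1}X)\,Y-zX\,A_s^*Y .
\]
By linearity, every $C=(x-z)c\in\mathfrak n_0$ satisfies
\begin{equation}\label{eq:second}
\tr(C\,\partial_sv_r)=-\mu\bigl(z^r\,(z\nabla_sc-\nabla_{s+1}c)|_{x=z}\bigr).
\end{equation}

We will use the following consequence of Lemma~\ref{lem:generic}(b). For $c\in\mathsf X\otimes\mathsf Y$ and any linear map $A\colon\mathsf X\to\C[z]$,
\begin{equation}\label{eq:observe}
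(A\otimes1)c=(1\otimes A_1^*)c\quad\Longrightarrow\quad c=0 .
\end{equation}
Indeed, let $\mathsf W$ be the smallest subspace with $c\in\mathsf X\otimes\mathsf W$. Applying linear functionals to the first factor gives $A_1^*\mathsf W\subset\mathsf W$. Hence $z\mathsf W\subset\mathsf W+V$, and $\mathsf W=0$.

\begin{lemma}\label{lem:second}
If $d>d_0$, no nonzero element of $\mathfrak n_0$ is orthogonal to all the $\partial_0v_r$.

Let $\mathcal K_0$ be the space of solutions of \eqref{eq:K} in $\mathfrak n_0^2$. If $d=d_0$, then $\mathcal K_0=0$. If $d>d_0$, then $\mathcal K_0\cap\mathfrak n_1^2$ has codimension at most $3d_0$ in $\mathcal K_0$.
\end{lemma}

\begin{proof}
Let $d>d_0$, and suppose that $(x-z)c\in\mathfrak n_0$ is orthogonal to all the $\partial_0v_r$. By \eqref{eq:second}, the polynomial $\nabla_1c|_{x=z}$ is null. Since $z\mathsf Y_0\subset\Pol_n$, we have $\nabla_1c\in(\mathsf X_0\oplus[n_0,n])\otimes\mathsf Y$. Lemma~\ref{lem:generic}(d) gives $\nabla_1c=0$, and \eqref{eq:observe} gives $c=0$.

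Now let $d\ge d_0$ and $((x-z)c_1,(x-z)c_2)\in\mathcal K_0$. By \eqref{eq:second}, the polynomial
\begin{equation}\label{eq:null}
(z\nabla_1c_1-\nabla_2c_1+\nabla_1c_2)|_{x=z}
\end{equation}
is null. By \eqref{eq:range}, it has the form in Lemma~\ref{lem:generic}(d).

Expand the first tensor factors of $c_1,c_2$ in the basis $X_1,\dots,X_{d_0},\pi_{n_0},\dots,\pi_{n-1}$. Require that $c_1$ contain neither $\pi_{n_0}$ nor $\pi_{n_0+1}$, and that $c_2$ not contain $\pi_{n_0}$. These are at most $3d_0$ linear conditions, and there are none if $d=d_0$. It remains to show that they force $c_1,c_2\in\mathsf X_1\otimes\mathsf Y_0$.

Let $\sigma$ be the projection onto $\mathsf X_0$ along $[n_0,n+1]$, and put $c_k^0=(\sigma\otimes1)c_k$. If $n_0+s\le l<n$ and $s\le2$, then $A_s\pi_l=z^s\pi_l$ and $\sigma A_s\pi_l=0$. Therefore
\begin{equation}\label{eq:project}
(\sigma\otimes1)\nabla_sc_k=(\sigma A_s\otimes1-1\otimes A_s^*)\,c_k^0
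\qquad\text{for }(s,k)=(1,1),\ (2,1),\ (1,2).
\end{equation}

In \eqref{eq:null}, the terms $zX_iY_j$ and $\pi_{n-1}X_i$ come only from $z\nabla_1c_1$. Up to nonzero factors, their coefficients are those of $X_i\otimes Y_j$ and $X_i\otimes\pi_n$ in $\nabla_1c_1$. Hence $(\sigma\otimes1)\nabla_1c_1=0$. By \eqref{eq:project} and \eqref{eq:observe}, we get $c_1^0=0$.

Now \eqref{eq:project} gives $(\sigma\otimes1)\nabla_2c_1=0$. So the only terms of \eqref{eq:null} that contain some $X_i$ come from $\nabla_1c_2$. Thus $(\sigma\otimes1)\nabla_1c_2=0$, and $c_2^0=0$ in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:upper} gives a realization of size $\kappa$. Suppose that there is one of size $p$. Its domain contains a point $\bt$ at which the conclusions of Lemma~\ref{lem:generic} hold.

The solutions of \eqref{eq:K} in $\mathfrak{gl}_\kappa^2$ form the space $\mathcal K\oplus(\C I)^2\subset\mathfrak n^2$. By Lemma~\ref{lem:normal}, the subspace $\mathcal K_0$ has codimension at most four in it. So $\dim\mathcal K\le\dim\mathcal K_0+2$.

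If $d=d_0$, then $\mathfrak r=0$, and Lemma~\ref{lem:second} gives $\dim\mathcal K\le2\le2\kappa-2$. If $d>d_0$, then $\mathfrak r$ satisfies the hypothesis of Proposition~\ref{prop:abstract} by Lemma~\ref{lem:second}. In this case the two lemmas give
\[
\dim\mathcal K-\dim(\mathcal K\cap\mathfrak r^2)\le2+3d_0+2\le2(d+d_0)+2=2\kappa-2 .
\]
In both cases Proposition~\ref{prop:abstract} yields $p^2\ge\kappa^2-2\kappa+2>(\kappa-1)^2$. Hence $p\ge\kappa$.
\end{proof}

\section{Symmetric finite Laurent symbols}\label{sec:sym}

Now let
\[
\varphi(z;\bt)=\exp\Bigl(\sum_{r=1}^Mt_r(z^r+z^{-r})\Bigr).
\]
A \emph{two-point realization} of $F$ of size $p$ consists of constant $p\times p$ matrices $E_\infty,E_0$, a formal series $\G_\infty=I+O(z^{-1})$, and an invertible formal power series $\G_0$ in $z$. The dependence on $\bt$ is as in Definition~\ref{def:real}. For each $r$, we require that
\[
\partial_r\G_\infty\,\G_\infty^{-1}+z^r\G_\infty E_\infty\G_\infty^{-1}
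\qquad\text{and}\qquad
\partial_r\G_0\,\G_0^{-1}+z^{-r}\G_0E_0\G_0^{-1}
\]
be the same Laurent polynomial, and that
\[
\partial_r\log F=[z^{-1}]\Bigl(z^r\tr(\G_\infty^{-1}\G_\infty'E_\infty)-z^{-r}\tr(\G_0^{-1}\G_0'E_0)\Bigr)+\mathrm{const}.
\]
This is again \eqref{eq:JMU}. For tilts of degrees at most $d$, Theorem~\ref{thm:iso} gives a two-point realization of $\tau_\Delta D_N^{\xi,\theta}$ of size at most $2d+2$.

\begin{theorem}\label{thm:sym}
Let $d\ge1$, $M\ge15d^2$, and $N\ge46d^3$. Fix a meromorphic function $\chi$ on $\C^M$ that is regular and nonzero at the origin. For generic tilts with $d_\xi=d_\theta=d$, every two-point realization of $F=\chi(\bt)D_N^{\xi,\theta}(\varphi(\cdot;\bt))$ has size at least $d+1$.
\end{theorem}

\begin{proof}
Given a realization of size $p$, write
\[
\G_\infty E_\infty\G_\infty^{-1}=\sum_k A_kz^{-k},\qquad \G_0E_0\G_0^{-1}=\sum_k B_kz^k,
\]
with $A_k=B_k=0$ for $k<0$. The Laurent polynomial for the time $t_s$ is $\sum_{j\ge0}A_{s-j}z^j+\sum_{j\ge1}B_{s-j}z^{-j}$. As in \eqref{eq:hessian}, the Hessian of $\log F$ is
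\[
H_{r,s}=\sum_{j\ge1}j\tr\bigl[A_{r-j}(A_{s+j}-B_{s-j})+B_{r-j}(B_{s+j}-A_{s-j})\bigr].
\]
Let $a$ and $b$ be the shifts $r\mapsto r+1$ and $s\mapsto s+1$, and put
\[
\square=a+a^{-1}-b-b^{-1}=a\,(1-b/a)\bigl(1-(ab)^{-1}\bigr).
\]
Then $\square^2\sum_jj(b/a)^j=ab-2+(ab)^{-1}$ and $\square^2\sum_jj(ab)^{-j}=a/b-2+b/a$. With $C_r^{(\epsilon)}=A_{r+\epsilon}-B_{r-\epsilon}$, we obtain
\[
(\square^2H)_{r,s}=\tr\bigl(C_r^{(1)}C_s^{(1)}-2C_r^{(0)}C_s^{(0)}+C_r^{(-1)}C_s^{(-1)}\bigr),\qquad3\le r,s\le M-2 .
\]
The matrices $C_r^{(\epsilon)}$ are traceless, so
\begin{equation}\label{eq:symrank}
\rank\square^2H\le3(p^2-1).
\end{equation}
By analytic continuation, this also holds at $\bt=0$ whenever $F(0)\ne0$.

We now construct a pair $(U,V)$ for which $D\ne0$ and $\rank\square^2H\ge3d^2$ at $\bt=0$. These conditions are Zariski open. By Lemma~\ref{lem:dominant} they then hold for generic tilts, and \eqref{eq:symrank} gives $p>d$.

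Use the normalization \eqref{eq:UV}, so that $\langle u,v\rangle=[z^0]uv$ at $\bt=0$. Put $m=15d^2$, $n=N+d$, and $k_i=(2m+1)i$. Given $d\times d$ matrices $W_1,\dots,W_m$, let
\[
X_i=z^{k_i},\qquad Y_j=z^{-k_j}+\sum_{i=1}^d\sum_{r=1}^m(W_r)_{ji}\,z^{-k_i-r},\qquad1\le i,j\le d .
\]
Let $u_r$ be multiplication by $z^r+z^{-r}$. For $1\le r\le m$ we have
\[
\langle X_i,Y_j\rangle=\delta_{ij},\qquad\langle u_rX_i,Y_j\rangle=(W_r)_{ji},\qquad u_rX_i\in\Pol_n ,
\]
where the last statement uses $N\ge46d^3$.

Let $U$ be the annihilator of the $Y_j$ in $\Pol_n$. Let $V$ be the annihilator of the $X_i$ in $\spn(1,z^{-1},\dots,z^{1-n})$. Then $D\ne0$ and $\Pi=\Pi_n-R$, where $\Pi_n$ is the coordinate projection onto $\Pol_n$ and $R=\sum_iX_i\langle\,\cdot\,,Y_i\rangle$. Since $(1-\Pi_n)u_rR=0$, for $r,s\le m$ we get
\[
\partial_r\partial_s\log D\big|_{\bt=0}=\tr\bigl(\Pi u_r(1-\Pi)u_s\bigr)=2r\delta_{rs}+\tr(Ru_ru_s)-\tr(W_rW_s).
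\]
The operator $\square^2$ annihilates the first two terms on the right. With $W^{(k)}=(a+a^{-1})^kW$, it sends the third to
\begin{equation}\label{eq:Wform}
-\tr\bigl(W_r^{(2)}W_s-2W_r^{(1)}W_s^{(1)}+W_rW_s^{(2)}\bigr).
\end{equation}

For the $3d^2$ indices $r=3,8,\dots,m-2$, the triples $(W_r,W_r^{(1)},W_r^{(2)})$ can be prescribed independently. Choose them to form a basis of $\mathfrak{gl}_d^3$. On these indices, \eqref{eq:Wform} is the Gram matrix of a nondegenerate form, so it is invertible. Replacing $W$ by $\lambda W$ multiplies this matrix by $\lambda^2$ and leaves the contribution of $\chi$ unchanged. For large $\lambda$, the corresponding minor of $\square^2H$ is therefore nonzero.
\end{proof}

\begin{thebibliography}{AvMV09}

\bibitem[All39]{All}
C.~B. Allendoerfer.
Rigidity for spaces of class greater than one.
\emph{Amer. J. Math.}, 61:633--644, 1939.

\bibitem[AvMV09]{AvMV}
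M.~Adler, P.~van Moerbeke, and P.~Vanhaecke.
Moment matrices and multi-component KP, with applications to random matrix theory.
\emph{Comm. Math. Phys.}, 286:1--38, 2009. arXiv:math-ph/0612064.

\bibitem[BE09]{BE}
M.~Berg\`ere and B.~Eynard.
Determinantal formulae and loop equations.
Preprint, 2009. arXiv:0901.3273.

\bibitem[Ber09]{Bertola}
M.~Bertola.
Moment determinants as isomonodromic tau functions.
\emph{Nonlinearity}, 22:29--50, 2009. arXiv:0805.0446.

\bibitem[DK07]{DK}
E.~Daems and A.~B.~J. Kuijlaars.
Multiple orthogonal polynomials of mixed type and non-intersecting Brownian motions.
\emph{J. Approx. Theory}, 146:91--114, 2007. arXiv:math/0511470.

\bibitem[Gan59]{Gant}
F.~R. Gantmacher.
\emph{The Theory of Matrices}, volume~2. Chelsea, 1959.

\bibitem[GKM26]{GKM}
R.~Gharakhloo, M.~Kosmakov, and K.~Miyahara.
Reduction of multiple orthogonal polynomials to standard orthogonal polynomials.
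Preprint, 2026. arXiv:2606.27594.

\bibitem[HvdL98]{HvdL}
G.~F. Helminck and J.~W. van de Leur.
An analytic description of the vector constrained KP hierarchy.
\emph{Comm. Math. Phys.}, 193:627--641, 1998. arXiv:solv-int/9706004.

\bibitem[JMU81]{JMU}
M.~Jimbo, T.~Miwa, and K.~Ueno.
Monodromy preserving deformation of linear ordinary differential equations with rational coefficients.~I.
\emph{Physica D}, 2:306--352, 1981.

\bibitem[MR04]{MR}
T.~Mignon and N.~Ressayre.
A quadratic bound for the determinant and permanent problem.
\emph{Int. Math. Res. Not.}, (79):4241--4253, 2004.

\bibitem[Pet26]{Petrov}
L.~Petrov.
A Borodin--Okounkov--Geronimo--Case identity for tilted Toeplitz minors.
Preprint, 2026. arXiv:2605.24976.

\bibitem[Sym85]{Sym}
A.~Sym.
Soliton surfaces and their applications.
In \emph{Geometric Aspects of the Einstein Equations and Integrable Systems}, Lecture Notes in Physics 239, pages 154--231. Springer, 1985.

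\end{thebibliography}
\end{document}
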